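# DEPTH SETS THE LEARNING-RATE DECAY NEEDED TO REMOVE CLIENT DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Learning (FL) saves communication by letting clients take $K$ local steps per round. On heterogeneous data the local models drift apart, and their average minimises the wrong loss. The usual remedy is to decay the client learning rate $\gamma$, and on quadratic objectives every decay $\gamma_t\propto t^{-a}$ with $0<a\le1$ succeeds. We prove that for networks of depth $D$ the range is $1-1/D<a\le1$. In this range, client drift vanishes in every stable run on every homogeneous network of depth $D$, including convolutional ReLU networks. Below it, there is one fixed two-client problem on which training retains a constant error for every $K\ge2$, however small the initial learning rate and however the server rate is decayed. The Robbins–Monro conditions are therefore insufficient from depth three onwards. For $a\le1/2$ we also prove a general obstruction: on any network with a rescaling symmetry, the weights almost surely do not converge to a regular minimiser at which clients disagree. Decaying $K$ to 1 removes drift with no condition on its speed, so the two remedies are not interchangeable on deep networks.

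## 1 INTRODUCTION

Federated Learning (FL) fits one model to data that remains on many client devices. Its standard algorithm is Federated Averaging (McMahan et al., 2017), which Reddi et al. (2020) equipped with a server learning rate. We call this version FedSGD. Clients take $K$ gradient steps between aggregations, so most gradients are evaluated away from the global model. This displacement is known as *client drift* (Karimireddy et al., 2020).

Li et al. (2020) showed that decaying the client learning rate $\gamma$ removes the resulting bias on strongly convex problems. For quadratics, Charles & Konečný (2020) identified the surrogate minimiser $x^*(\gamma,K)$ that FedSGD approaches, and showed that it tends to the true minimiser $x^*$ as $\gamma\to0$. Anonymous (n.d.), the starting point of this paper, proved that decaying $K$ also recovers $x^*$. Their experiments found that the two remedies behave alike on neural networks, which their analysis does not cover. Mills et al. (2023) analyse decaying $K$ on strongly convex objectives, and Patel et al. (2026) and Wang (2026) refine the convex theory of local steps. Standard nonconvex analyses assume a global smoothness constant, which deep networks lack.

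Several works describe related effects at small step sizes. Nichol et al. (2018) computed the leading correction due to local steps. Lim et al. (2025) expressed it as a modified loss that rewards disagreement between clients, and argued that it favours sharp minima. Gu et al. (2023) derived the slow motion of Local SGD along a manifold of minimisers when clients are identically distributed. Gradient flow conserves the imbalance between layers (Du et al., 2018), and Ziyin et al. (2024) showed that SGD noise moves it to an attracting equilibrium. Khandelwal et al. (2026) study the edge of stability in FL. To our knowledge, no earlier work determines which decay schedules remove client drift on a deep network.

The difficulty is that the weights can grow while $\gamma$ shrinks, so that the step taken by the *predictions* never becomes small. We determine when the decay outpaces this growth. We prove: (1) a sufficient decay condition for all homogeneous networks of depth $D$; (2) a matching lower bound, which fixes the critical exponent at $1-1/D$; (3) convergence under arbitrarily slow decay of $K$, on a problem where slow decay of $\gamma$ fails; (4) almost sure non-convergence on general networks for exponents up to $1/2$.

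## 2 FEDSGD WITH DECAYING SCHEDULES ON DEEP NETWORKS

### 2.1 The FedSGD Algorithm

There are finitely many clients $i$, with positive probabilities $\mathcal P$ and finite datasets. The loss of weights $w$ on sample $z$ is $f(w;z)$. Its mean on client $i$ is $f_i$, and the true loss is $F=\mathbb E_i f_i$. Round $t=0,1,\dots$ computes

$$w^i_{t,0}=w_t,\qquad w^i_{t,k+1}=w^i_{t,k}-\gamma_tG^i_{t,k},\qquad w_{t+1}=w_t+\eta_t\operatorname{avg}_i\big(w^i_{t,K_t}-w_t\big).\tag{1}$$

In *sampled* FedSGD, the average is over $M$ independent draws from $\mathcal P$, and $G^i_{t,k}$ is the gradient at $w^i_{t,k}$ on a fresh minibatch of fixed size. In *exact* FedSGD, the average is $\mathbb E_i$ and $G^i_{t,k}=\nabla f_i(w^i_{t,k})$.

Schedules are deterministic, with $0<\eta_t\le1$ and $\sum_t\eta_t=\infty$. Write

$$h_t=\gamma_tK_t,\qquad \tau_t=\sum_{s<t}\eta_sh_s,\qquad n_t=\sum_{s<t}\eta_s.$$

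Thus $\tau_t$ is the elapsed training time. Our main example is

$$\gamma_t=\gamma_0(1+n_t/b)^{-a},\qquad 0\le a\le1.\tag{2}$$

Federated Averaging has $n_t=t$. Exponents $a>1$ are excluded because they leave $\tau_t$ bounded.

### 2.2 Convergence Analysis of FedSGD with Decaying γ

Let $f(w;z)=\ell_z(x(w;z))$. Each $\ell_z$ is nonnegative, convex and $C^2$, with bounded first and second derivatives, as cross-entropy is. Let $\partial x$ be the Jacobian used by backpropagation. We call $x$ a *homogeneous network of depth $D$* if:

- $\partial x(w;z)\,Ww=D\,x(w;z)$ for a fixed positive diagonal matrix $W$;
- on each ball $\|w\|\le\rho$ with $\rho\ge1$, both $\|\partial x\|$ and the Lipschitz constant of $x$ are $O(\rho^{D-1})$.

Feedforward networks with $D$ dense or convolutional layers, ReLU or linear activations, and max-pooling qualify. The entry of $W$ is 1 for a weight and $l$ for a bias in layer $l$. The network is *smooth* if it is also $C^2$ with second derivative $O(\rho^{D-1})$, as deep linear networks are.

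We measure drift in the predictions:

$$\delta_t=\max_{i,\ k<K_t,\ z}\|x(w^i_{t,k};z)-x(w_t;z)\|.$$

A run is *stable* if $\sup_{t,i,k}\gamma_t\|G^i_{t,k}\|^2<\infty$. This says that the first-order predicted decrease of the loss in one local step stays bounded.

**Theorem 1** *Run exact or sampled FedSGD, with $h_t$ bounded, on a homogeneous network of depth $D$.*

*(a) Every stable run satisfies*

$$\delta_t=O\big(\gamma_t(K_t-1)(1+\tau_t)^{D-1}\big).\tag{3}$$

*Every run is stable if $h_t\le1$ and $\sup_t\gamma_t(1+\tau_t)^{D-1}$ is below a positive constant determined by the problem and $w_0$.*

*(b) Suppose the network is smooth, and*

$$\tau_t\to\infty,\qquad h_t\,\tau_t^{D-1}\to0.\tag{4}$$

*Then, almost surely on the event that the run is stable,*

$$\liminf_{t\to\infty}\frac{\|\nabla F(w_t)\|}{1+\max_z\|\nabla f(w_t;z)\|}=0.\tag{5}$$

For fixed $K$ and schedule (2), $\tau_t$ has order $n_t^{1-a}$, or $\log n_t$ when $a=1$. Condition (4) is therefore equivalent to

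$$a>1-1/D.$$

Equation 5 says that the sample gradients cancel. For bounded weights it is ordinary stationarity along a subsequence.

We next show that this exponent is sharp. For $D\ge2$, take weights $u\in\mathbb R^d$ and $u',v_1,\dots,v_{D-1}\in\mathbb R$, and define

$$\pi=\prod_jv_j,\qquad x=\pi u,\qquad y=\pi u',\qquad f_i(w)=\tfrac12\|A_i^{1/2}(x-c_i)\|^2+\nu\varphi(y).\tag{6}$$

The first term is the quadratic objective of Anonymous (n.d.). We assume

$$\mu I\preceq A_i\preceq LI,\qquad L<2\mu,\qquad \sigma_c^2=\mathbb E\|c_i-\mathbb Ec_i\|^2>0.$$

The second term, switched on by $\nu\in\{0,1\}$, is a classification task on which all clients agree. Here $\varphi(y)=1/\log y$ for $y\ge e$, extended to a nonnegative convex $C^2$ function with bounded first and second derivatives. We initialise with $v_j=u'=R$ and $u=x_0/R^{D-1}$.

This model occurs inside bias-free, fully connected ReLU networks with $D$ layers and any hidden widths. Use the scalar input 1, and give one unit in hidden layer $j$ the weight $v_j$ from the preceding active unit. Give every other hidden unit a negative weight from that unit. While the $v_j$ remain positive, which we prove, the other units are inactive and their weights receive no gradient.

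Let $x^*$ minimise the mean quadratic term. For $0\le\lambda<2/L$, the surrogate minimiser $x^*(\lambda,K)$ is the unique zero of

$$q(x)=\mathbb E_i\sum_{k<K}(I-\lambda A_i)^kA_i(x-c_i).\tag{7}$$

**Theorem 2** *Fix $D\ge2$, $K\ge2$, the clients and $x_0$. There are constants $R_0,b_0,\beta_-,\beta_+>0$ with the following property. Run exact FedSGD on (6), with any server rates and with schedule (2), where*

$$R\ge R_0,\qquad b\ge b_0,\qquad 0<\gamma_0\le\frac1{2LR^{2D-2}}.\tag{8}$$

*(a) If $a>1-1/D$, then $x_t\to x^*$ and $F(w_t)\to\inf F$. The same holds if $\nu=0$ and $R^{2D-4}\sum_t\eta_t\gamma_t^2\le\beta_-$.*

*(b) Suppose that either*

- *$\nu=1$ and $0<a<1-1/D$; or*
- *$\nu=0$, $0<a\le1-1/D$ and $R^{2D-4}\sup_t(b+n_t)\gamma_t^2>\beta_+$.*

*Then there are effective learning rates $\lambda_t$ such that*

$$\frac1{2L}\le\liminf_t\lambda_t\le\limsup_t\lambda_t\le\frac1\mu,\qquad \|x_t-x^*(\lambda_t,K)\|\to0.\tag{9}$$

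*If $a>1/2$, both parts also hold on a neighbourhood of the stated initial point.*

In case (b), the network cancels the decay. Although $\gamma_t\to0$, the predictions behave as if the learning rate were of order $1/L$. These runs are stable and have $\liminf\delta_t\ge\mu\sigma_c/(2L)$. Their outputs $x$ stay in a fixed ball, outside which the quadratic can be modified to have bounded gradient. They therefore fall within the setting of Theorem 1.

The two values of $\nu$ serve different purposes. With $\nu=1$, the shared task makes the weights grow, and no reduction of $\gamma_0$ prevents failure. With $\nu=0$, the growth is caused by local steps alone. The extra condition in that case always holds for $a<1/2$. For the remaining exponents it holds once $b$ is large, whatever the value of $\gamma_0$.

### 2.3 Convergence Analysis of FedSGD with Decaying K

**Theorem 3** *Consider exact FedSGD on (6) with $\nu=0$. Let $K_t$ be any non-increasing sequence with $K_t=1$ for $t\ge T$. Assume (2) and (8), with the constants chosen for $K_0$. Then, for every $0\le a\le1$ and $t\ge T$,*

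$$\|x_t-x^*\|\le C\exp\Big(-\kappa R^{2D-2}\sum_{s=T}^{t-1}\eta_s\gamma_s\Big),$$

*where $C,\kappa>0$ depend only on $D$, $K_0$, the clients and $x_0$.*

Decaying $K$ therefore succeeds however late it ends, and with constant learning rates the final convergence is linear.

Theorem 1 gives a related statement for all smooth homogeneous networks. A round with $K_t=1$ depends only on $\eta_t\gamma_t$, so it can be counted as a round with server rate 1 and client rate $\eta_t\gamma_t$. The schedule of Anonymous (n.d.) has constant $\gamma$, $\eta_t$ of order $1/t$, and $K_t=1$ eventually. Counted in this way, it satisfies (4) at every depth. With fixed $K\ge2$, Theorem 2 shows that server decay cannot play this role.

### 2.4 Non-Convergence on General Networks

For $a\le1/2$, there is an obstruction that needs no special data or initialisation. Here we drop the assumptions of Section 2.2. We assume that the sample losses are $C^\infty$ on an open set $\Omega$ of full measure.

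A *rescaling symmetry* is a symmetric matrix $S$ with $f_i(e^{sS}w)=f_i(w)$ for all $i,s,w$. ReLU units, products of adjacent matrices (as in attention or low-rank adapters), and exactly normalised layers all provide one.

A critical point $w^*\in\Omega$ is a *regular minimiser* if the nearby critical points of $F$ form a smooth manifold, and $\nabla^2F(w^*)$ is positive definite on its normal space. Clients *disagree* at $w^*$ if $S\nabla f_i(w^*)\ne0$ for some $i$ and some rescaling symmetry $S$.

We assume that preimages of null sets under each possible round map are null. This excludes only countably many values of each $\gamma_t$ and, given $\gamma_t$, of each $\eta_t$ (Appendix A.4).

**Theorem 4** *Let $K_t\ge2$, let $h_t$ decrease to 0, and suppose $\sum_t\eta_th_t^2=\infty$. Run exact FedSGD, or sampled FedSGD with $\sum_t\eta_t^2<\infty$. Draw $w_0$ from any density, independently of the sampling. Then, with probability one, $w_t$ does not converge to a regular minimiser at which clients disagree.*

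The proof shows that local steps move the weights along the minimisers in the direction that increases

$$V(w)=\mathbb E_i\|\nabla f_i(w)\|^2.$$

Disagreement makes $V$ strictly convex along a symmetry orbit, so this motion has no stable resting point. Theorem 4 concerns the weights. Theorem 2 shows that the same motion can also spoil the predictions.

All four theorems are proved in Appendix A.

## 3 ILLUSTRATIVE EXAMPLE

Take $d=1$ and two equally likely clients, with $(A_1,c_1)=(1,-1)$ and $(A_2,c_2)=(3/2,1)$. Then $x^*=1/5$, and the interval in (9) is $[1/3,1]$. Put $r_i=1-\lambda A_i$ and $Q_i=\sum_{k<K}r_i^k$. Equation 7 gives

$$x^*(\lambda,K)=\frac{3Q_2/Q_1-2}{3Q_2/Q_1+2}.$$

For $1/3\le\lambda\le2/3$ we have $0\le r_2<r_1$. The ratio $Q_2/Q_1$ is then non-increasing in $K$, so for $K\ge2$ it is at most $(1+r_2)/(1+r_1)\le9/10$.

For $2/3\le\lambda\le1$ we have $-1/2\le r_2\le0$, and

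$$Q_2\le1+r_2+r_2^2\le1+r_2/2=\tfrac34(1+r_1)\le\tfrac34Q_1.$$

In both cases $x^*(\lambda,K)\le7/47$. Every run in Theorem 2(b) therefore satisfies

$$\liminf_t|x_t-x^*|>\frac1{20},\qquad \liminf_t\big(F(w_t)-\inf F\big)>\frac1{640}.$$

These floors are independent of $D$, $K$ and both learning-rate schedules. Equation 5 fails too, since $\|\nabla F\|\ge\frac54\pi|x-x^*|$ while each client gradient is $O(\pi)$.

For instance, take $D=4$, $\nu=1$ and $\eta_t=1$. The exponent $a=2/3$ satisfies the Robbins–Monro conditions $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, yet it fails for all constants allowed by (8). The exponent $a=4/5$ succeeds for all of them.

## 4 CONCLUSION

We showed that the critical exponent for removing client drift by learning-rate decay is $1-1/D$. The sufficient condition covers stable runs on all homogeneous networks, and a two-client problem matches it. A power-law schedule in the safe range needs more than order $\tau^D$ rounds to cover training time $\tau$. Decaying $K$ removes drift in a way that growth of the weights cannot undo.

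The lower bound is a worst-case result. For $1/2<a\le1-1/D$, individual problems can still be solved, as Theorem 2(a) shows. We have not measured how often the failure occurs on benchmark datasets.

## REFERENCES

Anonymous. Faster federated learning with decaying number of local SGD steps. Manuscript under double-blind review, n.d.

Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. *arXiv:2007.00878*, 2020.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

K. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 27:356–372, 1983.

X. Gu, K. Lyu, L. Huang, and S. Arora. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

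A. Khandelwal, M. Crawshaw, and M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. *arXiv:2608.25873*, 2026.

D. Kunin, A. Yamamura, C. Ma, and S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. *ICLR*, 2023.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

J. Lim, S. Kim, and S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. *AAAI*, 2025.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

J. Mills, J. Hu, and G. Min. Faster federated learning with decaying number of local SGD steps. *arXiv:2305.09628*, 2023.

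A. Nichol, J. Achiam, and J. Schulman. On first-order meta-learning algorithms. *arXiv:1803.02999*, 2018.

I. Panageas, G. Piliouras, and X. Wang. First-order methods almost always avoid saddle points: The case of vanishing step-sizes. *NeurIPS*, 2019.

K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. *arXiv:2607.14731*, 2026.

S. Reddi et al. Adaptive federated optimization. *arXiv:2003.00295*, 2020.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. *arXiv:2611.24057*, 2026.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*, 2024.

# APPENDIX A PROOF OF THEOREMS

Throughout, $p=D-1$. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences.

## A.1 THEOREM 1

**Part (a).** Controlling the norm through Euler's identity is a standard device for homogeneous networks (Lyu & Li, 2020; Kunin et al., 2023). Let $N(w)=\langle w,Ww\rangle$. Convexity and nonnegativity of $\ell_z$ give

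$$\langle Ww,\nabla f(w;z)\rangle=D\langle x,\nabla\ell_z(x)\rangle\ge-D\ell_z(0).$$

Hence a local step with $\gamma\|G\|^2\le\Theta$ satisfies

$$N(w-\gamma G)\le N(w)+\gamma C_\Theta,\qquad C_\Theta=2D\max_z\ell_z(0)+\|W\|\Theta.$$

The server forms a convex combination, and $N$ is convex. Thus $N(w_{t+1})\le N(w_t)+C_\Theta\eta_th_t$, and every iterate in round $t$ has

$$N\le N(w_0)+C_\Theta(\tau_t+h_t).\tag{10}$$

On this region, the gradients and the Lipschitz constant of $x$ are both $O((1+\tau_t)^{p/2})$. Multiplying these two bounds by $\gamma_t(K_t-1)$ proves (3).

For the last assertion, take $\Theta=1$ and induct over local steps. If all earlier steps have $\gamma\|G\|^2\le1$, then (10) gives $\gamma_t\|G\|^2\le C\gamma_t(1+\tau_t)^p\le1$ for the next one.

**Part (b).** Define

$$m_t=1+\max_z\|\nabla f(w_t;z)\|,\qquad L_t=(1+\|w_t\|^2)^p,\qquad r_t=h_tL_t.$$

Then $m_t\le CL_t^{1/2}$, and all sample Hessians have norm at most $CL_t$ within distance 1 of $w_t$. These constants depend only on the problem.

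Suppose $r_t$ is below a small constant $r_*$. By induction on $k$, every possible local iterate is within $2h_tm_t\le1$ of $w_t$, and each sample gradient there is within $2Cr_tm_t\le m_t$ of its value at $w_t$.

So $w_{t+1}=w_t-\eta_th_t\hat g_t$, where $\|\hat g_t\|\le2m_t$ and the conditional mean of $\hat g_t$ is within $Cr_tm_t$ of $\nabla F(w_t)$. Taylor's theorem gives

$$\mathbb E[F(w_{t+1})\mid w_t]\le F(w_t)-\eta_th_tm_t^2\left(\frac{\|\nabla F(w_t)\|^2}{m_t^2}-Cr_t\right).\tag{11}$$

Fix $T$ and $\theta>0$. Let $T'\ge T$ be the first round at which $\|\nabla F(w_t)\|^2/m_t^2<2\theta$ or $r_t>\min(r_*,\theta/C)$. Summing (11), and using $F\ge0$ and $m_t\ge1$, gives

$$\theta\,\mathbb E\Big[\sum_{T\le t<T'}\eta_th_t\,\Big|\,w_T\Big]\le F(w_T).$$

Since $\tau_t\to\infty$, $T'$ is almost surely finite. On a stable run, (4) and (10) imply $r_t\to0$. For large $T$, the stopping must therefore be caused by the gradient condition. Taking all $T$ and a sequence $\theta\to0$ proves (5). ∎

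## A.2 THEOREM 2

Fix $\Lambda\in(1/\mu,2/L)$, and set

$$r_0=\Lambda L-1\in(0,1),\qquad m=\frac{1-r_0}{\Lambda},\qquad X=\max\left\{\|x_0\|+1,\ \frac{K_0L\max_i\|c_i\|+1}{m}\right\}.$$

Here $K_0$ bounds the number of local steps, so $K_0=K$ in Theorem 2. Unless stated otherwise, constants depend only on $D$, $K_0$, the clients and $x_0$.

### A.2.1 Lemma 1

For $0\le\lambda\le\Lambda$, write $B_i=I-\lambda A_i$, $g_i=A_i(x-c_i)$ and

$$H=\mathbb E\sum_{k<K}B_i^kA_i,\qquad J=2\,\mathbb E\sum_{0\le l<k<K}\langle B_i^lg_i,B_i^kg_i\rangle.$$

*(i) We have $q(x)=H(x-x^*(\lambda,K))$ and $\|I-\eta\lambda H\|\le1-m\eta\lambda$. The map $\lambda\mapsto x^*(\lambda,K)$ is Lipschitz on $[0,\Lambda]$.*

*(ii) Let $K\ge2$. If $\lambda\le1/(2L)$, then $J\ge\mu^2\sigma_c^2$. For each $\theta>0$ there is $\kappa_\theta>0$ such that $J\le-\kappa_\theta$ whenever $1/\mu+\theta\le\lambda\le\Lambda$.*

**Proof** Every eigenvalue $r$ of $B_i$ lies in $[-r_0,1]$, so $\sum_{k<K}r^k\ge1-r_0$. Hence $H\succeq(1-r_0)\mu I\succeq mI$. Also,

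$$\lambda H=I-\mathbb EB_i^K\preceq(1+r_0)I\preceq(2-m\lambda)I.$$

These bounds give the contraction for $\eta\le1$. Since $H$ is invertible throughout $[0,\Lambda]$, the zero of (7) is smooth in $\lambda$. This proves (i).

For (ii), write $J=2\mathbb E\langle g_i,\psi(B_i)g_i\rangle$, where

$$\psi(r)=\sum_{0\le l<k<K}r^{l+k}=\frac{r(1-r^K)(1-r^{K-1})}{(1-r)(1-r^2)}.$$

The sum shows that $\psi(r)\ge r$ for $r\ge0$. The quotient shows that $\psi<0$ on $(-1,0)$. In the two cases of (ii), the eigenvalues lie in $[1/2,1]$ and $[-r_0,-\mu\theta]$ respectively. Finally, $\mathbb E\|g_i\|^2\ge\mu^2\sigma_c^2$ for every $x$. ∎

### A.2.2 Lemma 2

Define the layer imbalances, their product, the effective learning rate and an error scale by

$$s_j=v_j^2-\|u\|^2,\qquad P=\prod_js_j,\qquad\lambda=\gamma P,\qquad\varepsilon=\frac1P\sum_j\frac1{s_j}.$$

Call a state *admissible* if all $v_j,s_j$ are positive and

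$$u'\ge R/2,\quad \|x\|\le X,\quad\lambda\le\Lambda,\quad P\ge R^{2p}/2,\quad\max_js_j-\min_js_j\le2.$$

For large $R$, such a state has $\min_js_j\ge P^{1/p}/2$. Together with the AM–GM inequality, this gives

$$pP^{-D/p}\le\varepsilon\le2pP^{-D/p}=O(R^{-2D}).\tag{12}$$

Let $\omega=-\nu y\varphi'(y)$, which equals $\nu/\log^2y$ for $y\ge e$. A subscript $k$ denotes a value at a client's $k$th local iterate. Put $\bar\omega=2\mathbb E\sum_{k<K}\omega_k$ and $\bar g=\mathbb Eg_i$.

*For large $R$, one round from an admissible state has $0\le\bar\omega=O(1/\log^2R)$ and*

$$x^+=x-\eta\lambda\,[\,q(x)+O(\varepsilon)\,],\tag{13}$$

$$x^+=x-\eta\lambda\,[\,K\bar g+O(\varepsilon\|\bar g\|+\bar\omega+(K-1)\lambda)\,],\tag{14}$$

$$s_j^+-s_j=\eta\gamma\,[\,\bar\omega+\lambda(J-\eta\|q(x)\|^2+O(\varepsilon))\,],\tag{15}$$

$$\log(P^+/P)=\eta\lambda\varepsilon\,[\,\bar\omega+\lambda(J-\eta\|q(x)\|^2+O(\varepsilon))\,].\tag{16}$$

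*The quantities $v_j,s_j$ remain positive, and $u'$ does not decrease.*

**Proof** The client gradients are

$$\nabla_uf_i=\pi g_i,\qquad\partial_{u'}f_i=-\omega/u',\qquad\partial_{v_j}f_i=(\langle x,g_i\rangle-\omega)/v_j.$$

Since $\|u\|^2\le X^2/P$, we have $v_j^2=s_j(1+O(\varepsilon))$. Therefore $\gamma\pi^2=\lambda(1+O(\varepsilon))$ and $\gamma/v_j^2\le\lambda\varepsilon$. The local steps are

$$\frac{v_{j,k+1}}{v_{j,k}}=1-\frac{\gamma(\langle x_k,g_{i,k}\rangle-\omega_k)}{v_{j,k}^2},\qquad x_{k+1}=\frac{\pi_{k+1}}{\pi_k}\big(x_k-\gamma\pi_k^2g_{i,k}\big).$$

Induction over at most $K_0$ steps shows that $u'_k$ is non-decreasing, $y_k\ge R/2$, $x_k=O(1)$, and

$$v_{j,k}=v_j(1+O(k\lambda\varepsilon)),\qquad x_{k+1}=x_k-\lambda g_{i,k}+O(\lambda\varepsilon).\tag{17}$$

This gives the bound on $\bar\omega$, and also $g_{i,k}=B_i^kg_i+O(\varepsilon)$. At the server,

$$\pi u^+=x-\eta\gamma\pi\,\mathbb E\sum_k\pi_kg_{i,k},\qquad v_j^+/v_j=1+O(\eta\lambda\varepsilon).$$

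Equation 13 follows.

For (14), use instead $\pi_kg_{i,k}=\pi(g_i+O(k\lambda))$ and $\langle x_k,g_{i,k}\rangle/v_{j,k}=(\langle x,g_i\rangle+O(k\lambda))/v_j$. Averaging gives

$$\pi u^+=x-\eta\lambda(1+O(\varepsilon))\,[K\bar g+O((K-1)\lambda)],$$

$$v_j^+/v_j=1+O\big(\eta\lambda\varepsilon(\|\bar g\|+\bar\omega+(K-1)\lambda)\big),$$

which prove (14).

Next let $Q(w)=\langle w,Sw\rangle$ with $S$ symmetric. Expand $Q(w^+)$ and substitute $w=w_k+\gamma\sum_{l<k}G_l$. This yields the exact identity

$$\begin{aligned}Q(w^+)-Q(w)={}&-2\eta\gamma\,\mathbb E\sum_k\langle Sw_k,G_k\rangle-2\eta\gamma^2\,\mathbb E\sum_{l<k}\langle SG_l,G_k\rangle\\&+\eta^2\gamma^2Q\Big(\mathbb E\sum_kG_k\Big).\end{aligned}\tag{18}$$

Take $Q=s_j$. Then $\langle Sw_k,G_k\rangle=-\omega_k$. Products of $v_j$-components of gradients are $O(1/s_j)=O(P\varepsilon)$, so

$$\langle SG_l,G_k\rangle=-P\big(\langle B_i^lg_i,B_i^kg_i\rangle+O(\varepsilon)\big),\qquad Q\Big(\mathbb E\sum_kG_k\Big)=-P\big(\|q(x)\|^2+O(\varepsilon)\big).$$

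This proves (15). In particular, $s_j^+/s_j=1+O(\eta\lambda\varepsilon)>0$. Summing the logarithms of these ratios, with $\gamma\sum_js_j^{-1}=\lambda\varepsilon$, proves (16). The second-order remainder $O(\eta^2\lambda^2\varepsilon^2)$ is absorbed in its error term. ∎

### A.2.3 Proof of Theorem 2

**Step 1: every state is admissible.** We use induction, taking $R$ and $b$ large. The $v_j$ remain equal by symmetry. By (13) and Lemma 1,

$$\|x_{t+1}\|\le(1-m\eta_t\lambda_t)X+\eta_t\lambda_t\big(K_0L\max_i\|c_i\|+1\big)\le X.$$

Let $\Lambda'=(\Lambda+1/\mu)/2$. If $\lambda_t\ge\Lambda'$, Lemma 1(ii) makes (16) negative, so $\lambda_{t+1}\le\lambda_t$. Otherwise, $\lambda_{t+1}\le\Lambda'(1+O(R^{-2D}))\le\Lambda$.

It remains to bound $P$ from below. Schedule (2) satisfies

$$0\le\log(\gamma_t/\gamma_{t+1})\le\frac{\eta_t}{b+n_t}.$$

With (16), this gives

$$|\log(\lambda_{t+1}/\lambda_t)|\le C\eta_t\Big(\varepsilon_t+\frac1{b+n_t}\Big).\tag{19}$$

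Let $e_t=\|x_t-x^*(\lambda_t,K)\|$. Equations 13 and 19 and Lemma 1(i) imply

$$e_{t+1}\le(1-m\eta_t\lambda_t)e_t+C\eta_t\lambda_t\Big(\varepsilon_t+\frac1{b+n_t}\Big).\tag{20}$$

Thus $e_t\le e'_t+O(R^{-2D}+1/b)$, where

$$e'_t=e_0\prod_{s<t}(1-m\eta_s\lambda_s),\qquad\sum_t\eta_t\lambda_te'_t\le e_0/m.$$

Since $e_t$ is bounded, $\|q(x_t)\|^2\le Ce_t$. Whenever $\lambda_t\le1/(2L)$, Lemma 1(ii) therefore gives

$$J_t-\eta_t\|q(x_t)\|^2+O(\varepsilon_t)\ge\kappa-Ce'_t.\tag{21}$$

In those rounds,

$$\log(P_{t+1}/P_t)\ge\kappa\eta_t\lambda_t^2\varepsilon_t-\rho_t,\qquad\text{where }\rho_t=C\eta_t\lambda_t\varepsilon_te'_t,\quad\sum_t\rho_t=O(R^{-2D}).\tag{22}$$

By (8), every round with $P_t\le R^{2p}$ has $\lambda_t\le1/(2L)$. Also, any single round changes $\log P$ by $O(R^{-2D})$. Sum (22) from the last time $P$ exceeded $R^{2p}$, or from round 0 if there is none. The result is

$$P_{t+1}\ge(1-O(R^{-2D}))\min\{P_0,R^{2p}\}\ge\tfrac34R^{2p}.\tag{23}$$

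This closes the induction. It also gives $\sum_t\eta_t\lambda_t=\infty$, since $a\le1$. In particular, $e'_t\to0$.

**Step 2: growth bounds.** Constants in this step may depend on $R$ and the schedule. Summing (15) gives $s_j=O(1+\tau_t)$, so

$$\lambda_t=O\big(\gamma_t(1+\tau_t)^p\big).\tag{24}$$

Also $u'_t=O(1+\tau_t)$, because its gradient is bounded. Hence $y=O((1+\tau_t)^D)$ throughout round $t$. When $\nu=1$, every local iterate therefore has

$$\omega\ge\kappa/\log^2(2+\tau_t).\tag{25}$$

If $u'_t$ were bounded, its increments would be at least $\kappa\eta_t\gamma_t/\log^2(2+\tau_t)$, whose sum diverges. So $u'_t\to\infty$ and $y\to\infty$ when $\nu=1$. For both values of $\nu$, we conclude that $\bar\omega_t\to0$ and $\nu\varphi(y_t)\to0$.

**Step 3: part (a).** If $a>p/D$, then (24) gives $\lambda_t\to0$.

Under the alternative hypothesis, $\bar\omega=0$. While $s_j\le2R^2$, (15) bounds its increment by $C\eta_t\gamma_t^2R^{2p}$. These bounds sum to at most $C\beta_-R^2\le R^2/2$ for small $\beta_-$. So $P_t$ is bounded. The hypothesis forces $\gamma_t\to0$, and again $\lambda_t\to0$.

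Now $\bar g=(\mathbb EA_i)(x-x^*)$. For large $t$, (14) gives

$$\|x_{t+1}-x^*\|\le(1-\mu\eta_t\lambda_t)\|x_t-x^*\|+o(\eta_t\lambda_t).$$

Since $\sum\eta_t\lambda_t=\infty$, we obtain $x_t\to x^*$. Step 2 then gives $F(w_t)\to\inf F$.

**Step 4: a lower barrier for $\lambda_t$.** Suppose $0<a\le p/D$. The sequence

$$U_t=(b+n_t)\gamma_t^{D/p}$$

is non-decreasing, and tends to infinity if $a<p/D$. We claim that there is a constant $C_1$ with the following property. If

$$0<\theta\le\min\{\lambda_T,1/(2L)\},\qquad\theta^{1-1/p}U_T\ge C_1,\tag{26}$$

then $\lambda_t\ge\theta/2$ for all $t\ge T$.

Indeed, suppose $t\ge T$ and $\theta/2\le\lambda_t\le1/(2L)$. By (12),

$$\lambda_t^2\varepsilon_t\ge\lambda_t^{1-1/p}\gamma_t^{D/p}\ge\frac{C_1}{2(b+n_t)}.$$

Choose $C_1=4/\kappa$, with $\kappa$ from (22). After subtracting the decay of $\gamma_t$, we obtain

$$\log(\lambda_{t+1}/\lambda_t)\ge\frac{\eta_t}{b+n_t}-\rho_t.\tag{27}$$

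By (19) and (27), an excursion below $\theta$ can lower $\log\lambda$ beneath $\log\theta$ by at most $O(R^{-2D}+1/b)$. This is less than $\log2$, which proves the claim by induction.

**Step 5: the barrier is reached.** If $\nu=0$, take $\theta=\gamma_TR^{2p}/2$. Then

$$\theta^{1-1/p}U_T\ge\tfrac12R^{2D-4}(b+n_T)\gamma_T^2.$$

So (26) holds for some $T$ if $\beta_+=2C_1$.

If $\nu=1$ and $a<p/D$, suppose that $\lambda_t\le1/(2L)$ for all large $t$. Since $e'_t\to0$, (15) and (21) eventually give $s_j^+-s_j\ge\eta_t\gamma_t\bar\omega_t$. By (25), $s_j$ is then at least a positive multiple of $\tau_t/\log^2\tau_t$. Thus $\lambda_t$ is at least a positive multiple of

$$n_t^{\,p-aD}/\log^{2p}n_t,$$

which tends to infinity. This is a contradiction. So $\lambda_T>1/(2L)$ for arbitrarily large $T$, and (26) holds with $\theta=1/(2L)$.

**Step 6: part (b).** We now have $\theta/2\le\lambda_t\le\Lambda$ for $t\ge T$. By (12), $\varepsilon_t$ has order $\gamma_t^{D/p}$. Hence $\varepsilon_t\to0$ and $\sum\eta_t\varepsilon_t=\infty$. Equation 20 gives $e_t\to0$, and (19) shows that the increments of $\log\lambda_t$ tend to zero.

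Since $\sum\eta_t/(b+n_t)=\infty$, (27) forces $\lambda_t$ above $1/(2L)$ infinitely often. The increments and the tails of $\sum\rho_t$ both vanish, so $\liminf\lambda_t\ge1/(2L)$.

Fix $\theta'>0$. For large $t$ with $\lambda_t\ge1/\mu+\theta'$, Lemma 1(ii) and (16) show that $\log\lambda_t$ falls by at least a fixed positive multiple of $\eta_t\varepsilon_t$. The same reasoning gives $\limsup\lambda_t\le1/\mu+\theta'$. This proves (9).

The stability claim after the theorem follows from $\gamma_t\|G\|^2=O(\lambda_t+\gamma_t)$. The drift claim follows from (17) with $k=0$.

**Step 7: nearby initial points.** Equality of the $v_j$ was used only to ensure $\max_js_j-\min_js_j\le2$. By (15), this spread changes by $O(\eta_t\gamma_t\lambda_t\varepsilon_t)=O(\eta_t\gamma_t^2)$ in an admissible round.

For $a>1/2$, choose $T$ so that these bounds sum to at most 1 after round $T$. By continuity, all sufficiently close initial points have spread at most 1 up to round $T$. The induction of Step 1 then applies to them, and so do the remaining steps. ∎

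## A.3 THEOREM 3

Before round $T$, repeat Step 1 with $e_t=\|x_t-x^*(\lambda_t,K_t)\|$. That step did not use $a>0$. Each of the fewer than $K_0$ changes of $K_t$ adds $O(1)$ to the right side of (20). Include these jumps in $e'_t$. The bound $\sum\eta_t\lambda_te'_t=O(1)$ persists, so the state at round $T$ is admissible and $P_T\ge\frac34R^{2p}$.

Afterwards $K=1$ and $\bar\omega=0$. While the state is admissible, (14) and Lemma 1(i) give

$$\|x_{t+1}-x^*\|\le(1-m\eta_t\lambda_t/2)\|x_t-x^*\|.\tag{28}$$

Identity (18) becomes

$$s_j^+-s_j=\eta^2\gamma^2\big(\langle x,\bar g\rangle^2/v_j^2-\pi^2\|\bar g\|^2\big)\in[-C\eta\gamma\lambda\|\bar g\|^2,\ 0].$$

So $\lambda_t$ is non-increasing. By (28), the total decrease of $\log P$ is at most

$$CR^{-2D}\sum_{t\ge T}\eta_t\lambda_t\|x_t-x^*\|^2=O(R^{-2D}).$$

The bound $\|x_t\|\le X$ holds as in Step 1, so the state remains admissible. Substituting $\lambda_t\ge\gamma_tR^{2p}/2$ into (28) proves the theorem. ∎

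## A.4 THEOREM 4

The expansion in Step 1 is that of Nichol et al. (2018) and Lim et al. (2025). The coordinates in Step 3 follow Li et al. (2022). Step 4 uses the monotonicity along symmetry orbits that Ziyin et al. (2024) exploit for SGD, where it has a stabilising effect. Step 5 is a two-timescale version of the stable-manifold argument for avoiding saddles (see Panageas et al., 2019).

We use one published result (Falconer, 1983, in the form applied by Li et al., 2022). Let $F$ be $C^\infty$ near a regular minimiser, with manifold of critical points $\Gamma$. On a neighbourhood of that minimiser, the map $\Phi$ sending a point to the limit of its gradient flow is $C^\infty$. It satisfies $\partial\Phi\,\nabla F=0$, and on $\Gamma$ its derivative is the orthogonal projection onto the tangent space.

**Step 1: the round map.** Put

$$\alpha_t=\eta_th_t,\qquad\beta_t=\eta_t\gamma_t^2K_t(K_t-1).$$

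Since $K_t\ge2$, we have $\alpha_th_t/2\le\beta_t\le\alpha_th_t$. Therefore

$$\sum_t\beta_t=\infty,\qquad\beta_t=o(\alpha_t),\qquad\alpha_t^2\le2\beta_t.$$

Fix a ball with closure in $\Omega$, and take $t$ large. By the discrete Gronwall inequality, each local iterate, as a function of the starting point, is $\mathrm{id}+O(h_t)$ in every fixed $C^r$ norm. Taylor expansion and independence of the minibatches give

$$\mathbb EG_k=\nabla F-k\gamma_t\,\mathbb E_i[\nabla^2f_i\nabla f_i]+O(h_t^2)=\nabla F-\tfrac12k\gamma_t\nabla V+O(h_t^2).$$

Summing over $k$, the round map is

$$\mathcal T_t=\mathrm{id}-\alpha_t\nabla F+\tfrac14\beta_t\nabla V+\alpha_t\Xi_t+o(\beta_t)\quad\text{in }C^1.\tag{29}$$

The fields $\Xi_t=(\mathcal T_t-\mathbb E\mathcal T_t)/\alpha_t$ are independent, have mean zero, and are uniformly bounded in every fixed $C^r$ norm. They vanish for exact FedSGD.

**Step 2: removing the noise.** Choose a Hilbert Sobolev space on the ball that embeds in $C^2$. The series $\sum\eta_t\Xi_t$ is an $L^2$-bounded martingale in this space, so it converges almost surely. Since $h_t$ is non-increasing, Abel summation gives

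$$Z_t:=\sum_{s\ge t}\alpha_s\Xi_s=o(h_t)\quad\text{in }C^2.$$

For large $t$, $\Psi_t=\mathrm{id}+Z_t$ is a diffeomorphism onto its image. On any smaller concentric ball, in $C^1$,

$$Z_{t+1}\circ\mathcal T_t-Z_{t+1}=o(\alpha_th_t),\qquad\nabla F\circ\Psi_t^{-1}-\nabla F=o(h_t).$$

Using $Z_t=\alpha_t\Xi_t+Z_{t+1}$ in (29), we obtain

$$\Psi_{t+1}\circ\mathcal T_t\circ\Psi_t^{-1}=\mathrm{id}-\alpha_t\nabla F+\tfrac14\beta_t\nabla V+o(\beta_t)\quad\text{in }C^1.\tag{30}$$

This change of variables preserves limits. Fix a sampling sequence for which (30) holds on every rational ball with closure in $\Omega$. Almost every sequence has this property.

**Step 3: coordinates.** Let $w^*$ be a regular minimiser at which clients disagree. Let $\Pi$ be the orthogonal projection onto the tangent space $E$ of $\Gamma$ at $w^*$. Define

$$\xi=\Pi(\Phi(w)-w^*),\qquad\zeta=(I-\Pi)(w-\Phi(w)).$$

The derivative of $(\xi,\zeta)$ at $w^*$ is the identity on $E\oplus E^\perp$. These are therefore local coordinates, in which $\Gamma=\{\zeta=0\}$.

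The field $\nabla F$ becomes $(0,N)$, where $N(\xi,0)=0$ and $\partial_\zeta N(0)=H_*:=\nabla^2F(w^*)|_{E^\perp}\succ0$. Write $(Y,Y')$ for the field $\nabla V/4$.

Changing coordinates in (30) adds a Taylor remainder whose value and derivative are $O(\alpha_t^2\|\zeta\|)+o(\beta_t)$. Thus

$$\xi^+=\xi+\beta_tY,\qquad\zeta^+=\zeta-\alpha_tN+\beta_tY',\tag{31}$$

up to errors whose values and derivatives are $\beta_t(O(\|\zeta\|)+o(1))$.

If a trajectory converges to $w^*$, then $\xi_{t+1}-\xi_t=\beta_t(Y(0)+o(1))$. Since $\sum\beta_t=\infty$, this forces $Y(0)=0$. On $\Gamma$, the field $Y$ represents the Riemannian gradient of $V/4$. So only critical points of $V|_\Gamma$ can be limits. Assume that $w^*$ is one.

**Step 4: an unstable direction.** The matrix $B=\partial_\xi Y(0)$ is the Hessian of $V|_\Gamma/4$, so it is symmetric. Let $S$ be a symmetry witnessing disagreement. For small $s$, the curve $e^{sS}w^*$ lies in $\Gamma$, and

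$$V(e^{sS}w^*)=\mathbb E\|e^{-sS}\nabla f_i(w^*)\|^2.$$

The second derivative at $s=0$ is $4\mathbb E\|S\nabla f_i(w^*)\|^2>0$. Because $w^*$ is critical for $V|_\Gamma$, this derivative equals $4\langle Sw^*,BSw^*\rangle$. Hence $B$ has a positive eigenvalue.

Split $E=E_+\oplus E_-$ into spectral subspaces, with $E_+\ne\{0\}$ and $B\preceq0$ on $E_-$. Fix $\kappa>0$ such that $B\succeq\kappa I$ on $E_+$ and $H_*\succeq2\kappa I$.

**Step 5: few trajectories remain nearby.** Consider two trajectories in a closed coordinate ball of radius $\rho$. Let their difference have components $(d_+,d_-,d_\perp)$ in $E_+\oplus E_-\oplus E^\perp$. For any $\epsilon>0$, small enough $\rho$ and all large $t$, the mean value theorem applied to (31) gives

$$\begin{aligned}\|d_+^{\rm new}\|&\ge(1+\kappa\beta_t)\|d_+\|-\beta_t\mathcal E,\\ \|d_-^{\rm new}\|&\le\|d_-\|+\beta_t\mathcal E,\\ \|d_\perp^{\rm new}\|&\le(1-\kappa\alpha_t)\|d_\perp\|+\epsilon\alpha_t(\|d_+\|+\|d_-\|).\end{aligned}$$

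Here $\mathcal E=\epsilon(\|d_+\|+\|d_-\|)+C\|d_\perp\|$, and $C$ is independent of $\epsilon$.

Choose $\theta=\kappa/(8C)$, and then $\epsilon\le\min\{\kappa/16,\kappa\theta/2\}$. On the cone

$$\|d_-\|\le\|d_+\|,\qquad\|d_\perp\|\le\theta\|d_+\|,$$

we have $\mathcal E\le\kappa\|d_+\|/4$. The three inequalities show that the cone is preserved, and that $\|d_+\|$ grows by a factor of at least $1+3\kappa\beta_t/4$ per round. The product of these factors diverges.

For large $T$, consider the closed set of states at round $T$ whose trajectories remain in the ball forever. No two of them differ by a nonzero vector in $E_+$. By Fubini's theorem, this set is null. Its preimage under the coordinate changes and the first $T$ round maps is also null.

By the Lindelöf property, the interiors of countably many such balls cover all possible limits $w^*$. A convergent trajectory eventually remains in one of them. The union over these balls and over $T$ is a null set of initial points. This holds for almost every sampling sequence, which proves the theorem. ∎

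**The null-set assumption.** Let $g$ be a $C^1$ field on an open set of full measure. At each $w$, the matrix $I-\gamma\,\partial g(w)$ is singular for at most $\dim w$ values of $\gamma$. So only countably many $\gamma$ make it singular on a set of positive measure. For all other values, $\mathrm{id}-\gamma g$ is a local diffeomorphism on an open set of full measure, and preimages of null sets are null. Apply this first to the finitely many minibatch gradients, and then, with $\eta_t$ in place of $\gamma$, to the finitely many averaged client updates. This proves the claim made before Theorem 4.
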